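# The Round Complexity of the Locally Private Minimum Enclosing Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Enclosing Ball (MEB) problem asks for the smallest ball containing $n$ points in $\mathbb R^d$. Under local differential privacy, Mahpud and Sheffet approximate its radius to within $1+\gamma$ in $\tilde O(\gamma^{-2})$ rounds, leaving about $\sqrt n$ points uncovered. We determine how much interaction this guarantee needs. With $k$ rounds and $n^{1/2+o(1)}$ uncovered points, the approximation threshold is exactly $\sec^k(\pi/2k)$, so $\frac{\pi^2}{8\gamma}+O(1)$ rounds are necessary and sufficient. The answer changes abruptly above the exponent $1/2$. If $n^{1/2+c}$ points may be left uncovered, for any fixed $c>0$, then $O(\gamma^{-1/3})$ rounds suffice, and the exponent $1/3$ is optimal as $c\to0$. Even $n^{0.99}$ uncovered points require $\Omega(\gamma^{-1/5})$ rounds. The lower bounds hold for arbitrary fully interactive protocols whose number of rounds does not depend on $n$.

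## 1 Introduction and Related Work

Given a multiset $P\subset\mathbb R^d$ of $n$ points, the MEB problem is to find the smallest ball $B(\theta_{opt},r_{opt})$ containing $P$. It is a basic step in clustering and in estimating the range of a dataset. Without privacy it can be approximated by repeatedly moving a center toward its farthest point [1].

One point can determine the MEB, so a differentially private (DP) algorithm must be allowed to miss some points. It is judged by its *ratio*, the factor by which its radius exceeds $r_{opt}$, and by its *loss*, the number of points it leaves uncovered. With a trusted curator, ratios $O(\sqrt{\log n})$, $O(1)$ and $1+\gamma$ were obtained in [18], [17] and [10], respectively.

In the local model users randomize their own messages. Even a single count then has error about $\sqrt n$, and every iteration of an algorithm costs a round of communication with the users. Nissim and Stemmer [17] obtained a constant ratio with loss about $n^{0.67}$. Mahpud and Sheffet [15] obtained ratio $1+\gamma$ with loss $\tilde O(\sqrt{nd}/\gamma)$ in $\tilde O(\gamma^{-2})$ rounds, and raised the problem of making far fewer iterations. We answer this question in the local model.

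**Our Contribution and Organization.** We assume that $P\subset B(0,R)$ for a known $R\ge1$, and measure the ratio against $\max\{1,r_{opt}\}$. The starting ball assumed in [15] gives $R=44$ after rescaling. Put
$$w_k=\sec^k\!\Big(\frac{\pi}{2k}\Big),\qquad w_1=\infty,\quad w_2=2,\quad w_3\approx1.540,\quad w_4\approx1.373 .$$
All lower bounds below hold for fixed $k$ and large $n$, in dimension $\mathrm{polylog}(n)$. Allowing an extra factor $\mathrm{poly}(d)$ in the loss therefore does not help. The privacy notions are defined in Section 2.

**Theorem 1.1.** *(a) For $k\ge2$ and $\nu\in(0,1]$ there is a polynomial-time $k$-round $\rho$-zCDP protocol with ratio $(1+3\nu)w_k$ and loss $\tilde O\big(R\sqrt{knd/\rho}\,/\nu\big)$.*

*(b) For $k\ge1$ and $w<w_k$ there are $c>0$ and $R$ such that no private $k$-round protocol has ratio $w$ and loss $n^{1/2+c}$. If $w<w_{k+1}$, one may take $R=3$.*

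Since $\ln w_k=\pi^2/(8k)+O(k^{-3})$, ratio $1+\gamma$ with loss $n^{1/2+o(1)}$ takes $\pi^2/(8\gamma)+O(1)$ rounds. Any larger exponent of $n$ changes the power of $\gamma$.

**Theorem 1.2.** *(a) For $c\in(0,\frac12)$ and $\gamma\in(0,1]$ there is a $\rho$-zCDP protocol with $O((R/c)^{2/3}\gamma^{-1/3})$ rounds, ratio $1+\gamma$ and loss $\mathrm{poly}(\frac R{c\gamma})\sqrt{d/\rho}\;n^{1/2+c}$. Its running time is exponential in $d$.*

*(b) For every $\xi>0$ there are $c,c'>0$ such that, for every $k$, no private $k$-round protocol has ratio $1+c'k^{-3-\xi}$ and loss $n^{1/2+c}$, even for $R=2$.*

**Theorem 1.3.** *There is an absolute constant $c'>0$ such that, for every $k$ and $\beta\in(0,1)$, no private $k$-round protocol has ratio $1+c'\beta^4k^{-5}$ and loss $n^{1-\beta}$, even for $R=2$.*

The main idea of the lower bounds is that a light cluster can be hidden by slightly reshaping a heavier cluster far away. The light cluster is too large to ignore, but a local protocol cannot detect it before locating the heavy one. Repeating this forces the protocol to discover one cluster per round.

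Section 3 analyzes a non-private iteration, Section 4 gives the two protocols, and Section 5 proves the lower bounds.

**Comparison with Earlier Work.** Interaction was first shown to help in the local model in [14]. Further separations, including ones between numbers of rounds for pointer chasing, appear in [5, 12, 13]. For convex problems, the bounds of [19] apply only to algorithms that use neighborhood-based oracles. Those of Dagan and Feldman [4] apply to arbitrary one-round protocols, and they leave the case of several rounds open. Our bounds cover every fixed number of rounds, in the regime where the uncovered fraction is polynomially small.

Several of our tools have earlier sources. Hiding by moment matching comes from [4, 6], and contraction of divergences under local privacy from [7, 12]. Section 3 moves a comparison point toward the iterate, as in the last-iterate analysis of [21]. Averages over farthest points and instances with orthogonal increments are also used in [11], which finds the streaming threshold $2/\sqrt e$ for MEB. Section 4.2 combines the exponential method of multipliers [20] with a factorization mechanism [9], and its rate parallels that of ball-oracle acceleration [3]. The instance in Section 5.4 is modeled on Nesterov's chain [16].

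## 2 Preliminaries

**Notation.** For a signed measure $M$ we write $M^\pm$ for its positive and negative parts, $\|M\|$ for its total variation norm, and $\langle M,\phi\rangle=\int\phi\,dM$. For a distribution $Q$ on $\mathbb R^d$, $\mathrm{Var}(Q)=\mathbb E\|x-\mathbb Ex\|^2$.

The Hellinger distance, defined by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, is a metric on finite measures and satisfies $H^2\le\|p-q\|$. For probability measures, $\mathrm{TV}\le H$, $H^2\le2$, and $H^2$ is subadditive over products.

**The Gaussian Distribution.** For $g\sim\mathcal N(0,I_d)$, an $L$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. In particular, $\Pr[\|g\|>\sqrt d+t]\le e^{-t^2/2}$.

We also use the Hermite expansion. For $|\phi|\le1$ there are $W_q\ge0$ with $\sum_qW_q\le1$ such that $\mathbb E[\phi(g)\phi(g')]=\sum_{q\ge0}W_q\varrho^q$ whenever $g,g'$ are $\varrho$-correlated standard Gaussian vectors.

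**An Amplifying Polynomial.** Let $A_m(z)=\sum_{l=m}^{2m}\binom{2m}{l}z^l(1-z)^{2m-l}=\sum_{l=m}^{2m}b_lz^l$. Bounding term by term gives $\sum_l|b_l|s^l\le(1+2s)^{2m}$ for $s\ge0$. In the same way, for complex $z$ and $t\le\frac12$,
$$|z|\le t\ \Rightarrow\ |A_m(z)|\le(6t)^m,\qquad |1-z|\le t\ \Rightarrow\ |1-A_m(z)|\le(6t)^m.\tag{1}$$

**Differential Privacy.** User $i$ holds $x_i\in B(0,R)$. In each round all users simultaneously send a message. It may depend on the user's point and private coins, on public coins, and on all earlier messages. Messages are discrete or have densities. At the end the server outputs a ball. A protocol has *ratio $w$ and loss $L$* if on every input, with probability at least $2/3$, the ball has radius at most $w\max\{1,r_{opt}\}$ and misses at most $L$ points.

A protocol is $(\epsilon,\delta)$-DP if changing one input raises the probability of any set of transcripts from $p$ to at most $e^\epsilon p+\delta$. We call it *private* if this holds with $\epsilon=o(\log n)$ and $\delta=n^{-2}$.

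Our algorithms satisfy $\rho$-zero-concentrated DP ($\rho$-zCDP) for a given $\rho\le1$. We use three facts from [2]. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $L_2$-sensitivity $G$ is $G^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, so such protocols are private.

## 3 A Non-Private $k$-Step Algorithm for the MEB Problem

Fix $k\ge2$ and $m\le n$. Let $f(\theta)$ be the average of the $m$ largest values of $\|x-\theta\|^2$ over $x\in P$. Then $\min f\le r_{opt}^2$, the function $\sqrt f$ is 1-Lipschitz, and $f(\theta)-\|\theta\|^2$ is convex. Put
$$\varphi=\frac\pi{2k},\qquad T=\tan\varphi\le\frac2k,\qquad h_j=T\cot(j\varphi).$$

> **Algorithm 1** (with tolerances $\kappa,\nu\ge0$). Set $\theta^0=0$. For $j=1,\dots,k-1$:
> 1. Take $m$ points of $P$ whose average squared distance from $\theta^{j-1}$ is at least $f(\theta^{j-1})-\kappa^2$.
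> 2. Obtain a point $\tilde\mu$ within distance $\nu$ of their mean.
> 3. Set $\theta^j=\theta^{j-1}+h_j(\tilde\mu-\theta^{j-1})$.

**Theorem 3.1.** $\sqrt{f(\theta^{k-1})}\le w_k\big(r_{opt}+(k-1)\kappa+2\nu\big)$.

The proof tracks $\Psi_j(\theta)=\min_y\{f(y)+\tan^2(j\varphi)\|y-\theta\|^2\}$.

**Lemma 3.2.** *For $1\le j\le k-1$, let $\theta'$ be the point that step 3 would produce from the exact mean. Then $\Psi_j(\theta')\le\sec^2\varphi\cdot\Psi_{j-1}(\theta^{j-1})+\kappa^2$.*

*Proof of Theorem 3.1.* The function $\sqrt{\Psi_j}$ is $\tan(j\varphi)$-Lipschitz, and $\|\theta^j-\theta'\|\le h_j\nu$. Hence
$$\sqrt{\Psi_j(\theta^j)}\le\sec\varphi\sqrt{\Psi_{j-1}(\theta^{j-1})}+\kappa+T\nu .$$
At the start, $\Psi_0\le r_{opt}^2$. At the end, $\tan((k-1)\varphi)=1/T$, and Cauchy–Schwarz gives, for every $y$,
$$\sqrt{f(\theta)}\le\sqrt{f(y)}+\|y-\theta\|\le\sec\varphi\sqrt{f(y)+T^{-2}\|y-\theta\|^2}.$$
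So $f\le\sec^2\varphi\cdot\Psi_{k-1}$. Unroll the recursion and use $kT\le2$. ∎

*Proof of Lemma 3.2.* Write $\theta=\theta^{j-1}$ and let $\mu$ be the exact mean. Fix $y$, and put $e=y-\theta$ and $v=\mu-y$. The chosen points have average squared distance at most $f(y)$ from $y$. Therefore
$$\|v\|^2\le f(y),\qquad f(\theta)\le f(y)+2\langle v,e\rangle+\|e\|^2+\kappa^2 .$$
Let $a=\tan((j-1)\varphi)$, $t=aT\in[0,1]$ and $y'=y-te$. By strong convexity,
$$f(y')\le(1-t)f(y)+tf(\theta)-t(1-t)\|e\|^2\le f(y)-\|v\|^2+\|v+aTe\|^2+\kappa^2 .$$
Next, $y'-\theta'=(1-t-h_j)e-h_jv$. The addition formula $\tan(j\varphi)(1-aT)=a+T$ gives $\tan(j\varphi)(y'-\theta')=ae-Tv$. The cross terms cancel in
$$\|v+aTe\|^2+\|ae-Tv\|^2=(1+T^2)(\|v\|^2+a^2\|e\|^2).$$
Using $y'$ in the definition of $\Psi_j$, together with $\|v\|^2\le f(y)$, we get $\Psi_j(\theta')\le(1+T^2)(f(y)+a^2\|e\|^2)+\kappa^2$. Minimize over $y$. ∎

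## 4 Local-DP Algorithms for the MEB Problem

### 4.1 Loss $\sqrt n$: Proof of Theorem 1.1(a)

We run Algorithm 1 with $\kappa=\nu/k$, one step per round, and spend round $k$ on the radius. Each round uses the binary-tree mechanism [8].

Given the current center $\theta\in B(0,R)$, user $i$ has the key $(\lceil\|x_i-\theta\|^2/\kappa^2\rceil,i)$. The keys are distinct and lie in a lexicographically ordered set of size $N=O(nR^2/\kappa^2)$. Its dyadic intervals form $\ell=\lceil\log_2N\rceil+1$ levels. For each dyadic interval, the user takes $(1,x_i/R)$ if the interval contains her key and $0$ otherwise. She sends all these vectors with $\mathcal N(0,\sigma^2)$ noise in each coordinate, where $\sigma^2=4\ell k/\rho$.

**Privacy Analysis.** The sensitivity is at most $2\sqrt{2\ell}$, so each round is $(\rho/k)$-zCDP.

**Utility Analysis.** Every suffix of the key set is a disjoint union of at most $\ell$ dyadic intervals. So with probability at least $2/3$, in all rounds, the sum of $(1,x_i/R)$ over every suffix is estimated to within
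$$E=\sigma\sqrt{n\ell}\,\big(\sqrt{d+1}+\sqrt{2\ln(3kN)}\big).$$
Let $m=\lceil3ER/\nu\rceil$. We show that the loss is at most $3m$, so we may assume $n\ge3m$.

In rounds $1,\dots,k-1$, the $m$ points with the largest keys satisfy step 1. The server picks a suffix whose noisy count is within $E$ of $m$. This suffix differs from those $m$ points in at most $2E$ points. Its noisy sum of points, divided by $m$, is thus within $3ER/m\le\nu$ of their mean. Projecting it onto $B(0,R)$ gives $\tilde\mu$.

In round $k$ the server picks a suffix whose noisy count is within $E$ of $2m$. This suffix holds between $m$ and $3m$ points. If it starts at the key $(q,i)$, the server outputs $B(\theta^{k-1},\kappa\sqrt q)$, which covers every point outside the suffix. Since $(q-1)\kappa^2\le f(\theta^{k-1})$, Theorem 3.1 bounds the radius by $w_k(r_{opt}+3\nu)$. ∎

### 4.2 Loss $n^{1/2+c}$: Proof of Theorem 1.2(a)

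Let $b=c/3$. For a candidate radius $r\in[1,2R]$ put $g(x,\theta)=\|x-\theta\|^2-r^2$, which is $4R$-Lipschitz in $\theta$ on $B(0,R)$. We may assume $n\ge\mathrm{poly}(\frac R{c\gamma})$, since otherwise the loss bound is trivial.

**Lemma 4.1.** *Let $\gamma/2\le\Gamma\le R^2$, $\theta^0\in B(0,R)$ and $P'=\{x\in P:g(x,\theta^0)\le\Gamma\}$. There is a protocol with $T=\lceil13(R^2/b^2\Gamma)^{1/3}\rceil$ rounds, each $\rho'$-zCDP, with the following guarantee when $r\ge r_{opt}$. With probability at least $1-T/n$, it finds $\bar\theta\in B(0,R)$ such that $g(x,\bar\theta)\le\Gamma/2$ for all but $\mathrm{poly}(\frac R{c\gamma})\sqrt{d/\rho'}\,n^{1/2+c}$ points of $P'$.*

*Proof of Theorem 1.2(a).* Start with $\theta^0=0$ and $\Gamma=R^2$, and apply the lemma repeatedly until $\Gamma\le\gamma/2$. The round counts form a geometric sum of order $(R/c)^{2/3}\gamma^{-1/3}$, and the losses add. The final radius is $\sqrt{r^2+\gamma/2}\le(1+\gamma/4)r$.

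Do this in parallel for all $r=(1+\gamma/2)^i\in[1,2R]$. In one more round, estimate the loss of each resulting ball by a noisy count. Output the smallest ball whose estimate is at most twice the guaranteed loss. Dividing $\rho$ equally among each user's $\mathrm{poly}(\frac R{c\gamma})$ messages gives the claim. ∎

*Proof of Lemma 4.1.* First, some $\theta^*\in B(0,R)$ within distance $\sqrt\Gamma$ of $\theta^0$ has $g(\cdot,\theta^*)\le0$ on $P'$. Indeed, let $D=\|\theta_{opt}-\theta^0\|$. If $D^2\le\Gamma$, take $\theta^*=\theta_{opt}$. Otherwise take $\theta^*=(1-s)\theta^0+s\theta_{opt}$ with $s=\Gamma/D^2$, for which $g(x,\theta^*)\le(1-s)\Gamma-s(1-s)D^2=0$.

Let $\mathcal K\subset B(0,R)$ be a $\frac1n$-net of size at most $(3Rn)^d$, and let $\hat\theta$ be the net point nearest to $\theta^*$. Put $h=\sqrt{8\Gamma/T}$ and $\lambda=b\ln n/(8Rh)$. Each user keeps a weight $p_t(x)$, where $p_0$ is the indicator of $P'$. For $y\in\mathcal K\cap B(\theta^t,2h)$ define
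$$\omega_y(x)=\min\{p_t(x)e^{\lambda g(x,\theta^t)},\,n^{1/2-b}\}\cdot e^{\lambda(g(x,y)-g(x,\theta^t))},\qquad F(y,\theta)=\frac1n\sum_{x\in P}\omega_y(x)g(x,\theta).$$
The second factor of $\omega_y$ lies in $[n^{-b},n^b]$, so $\omega_y\le\sqrt n$.

*One round estimates $F$.* That second factor equals $e^{\lambda(\|y\|^2-\|\theta^t\|^2)}e^{\langle u,v\rangle}$. The first exponential is at most $n^{b/2}$. In the second, $u$ and $v$ are fixed multiples of $x$ and $y-\theta^t$, scaled so that $\|u\|^2,\|v\|^2\le4R\lambda h=\frac b2\ln n$. Now $e^{\langle u,v\rangle}$ is the inner product of $(u^{\otimes l}/\sqrt{l!})_{l\ge0}$ and $(v^{\otimes l}/\sqrt{l!})_{l\ge0}$, each of norm at most $n^{b/4}$. Also, $g(x,\theta)$ is the inner product of a vector depending on $x$ and one depending on $\theta$, each of norm $O(R)$. Taking tensor products,
$$\omega_y(x)g(x,\theta)=\langle\Phi(x),v_{y,\theta}\rangle,\qquad\|\Phi(x)\|\le1,\quad\|v_{y,\theta}\|=O(R^2\sqrt n).$$
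Each user projects $\Phi(x)$ onto the span of the finitely many $v_{y,\theta}$ with $\theta\in\mathcal K$, and sends it with $\mathcal N(0,2I/\rho')$ noise. This is $\rho'$-zCDP. With probability at least $1-1/n$, the server learns all these values $F(y,\theta)$ to within $\tau=\Theta(R^2\sqrt{d\ln(Rn)/\rho'})$. We may assume $\tau\ge4R/\sqrt n$.

*The update.* Let $K_t$ be the convex hull of the points $\theta\in\mathcal K$ whose estimates are at most $2\tau$ for all $y$. Let $\theta^{t+1}$ be the projection of $\theta^t$ onto $K_t$, abandoning the run if $K_t$ is empty. Call the step *short* if its length is at most $h$. In that case let $y_t$ be the net point nearest to $\theta^{t+1}$, and set $p_{t+1}=\omega_{y_t}$. Otherwise set $p_{t+1}=p_t$. The output $\bar\theta$ is the average of $y_t$ over the short steps.

*Analysis.* Since $F(y,\hat\theta)\le4R/\sqrt n\le\tau$, every $K_t$ contains $\hat\theta$. The Pythagorean inequality for projections gives
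$$\sum_t\|\theta^{t+1}-\theta^t\|^2\le\|\theta^0-\hat\theta\|^2\le4\Gamma,$$
so at least $T/2$ steps are short.

By convexity, $F(y,\cdot)\le3\tau$ on $K_t$. In a short step this gives $F(y_t,y_t)\le4\tau$. For $x\in P'$ write $p_{t+1}(x)=e^zp_t(x)$, so that $z\le\lambda g(x,y_t)$. From $e^z\le1+ze^z$ we get
$$\sum_xp_{t+1}(x)\le\sum_xp_t(x)+\lambda nF(y_t,y_t).$$
The total weight is therefore always at most $n(1+4T\lambda\tau)$. At most $T(1+4T\lambda\tau)n^{1/2+2b}$ points ever reach weight $n^{1/2-2b}$, and this is within the claimed loss.

For any other point of $P'$, the cap in $\omega_{y_t}$ was never active in a short step. Hence $\lambda\sum_{\text{short }t}g(x,y_t)=\ln p_T(x)\le\frac12\ln n$. By convexity,
$$g(x,\bar\theta)\le\frac{\ln n}{\lambda T}=\frac{8R\sqrt{8\Gamma}}{b\,T^{3/2}}\le\frac\Gamma2.\qquad∎$$

## 5 Lower Bounds for the Local-DP MEB Problem

In this section $n\to\infty$ while $k$ and $R$ stay fixed. For random signed measures, write $M\preceq M'$ if $\mathbb E\|(M'-M)^-\|=O(n^{-2})$.

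### 5.1 Eliminating Rounds

Each construction has independent random secrets $u_1,\dots,u_{k+1}$. A *level-$j$ test* is a function $\phi$ with values in $[-1,1]$, chosen using only $u_1,\dots,u_{j-1}$ and independent randomness.

**Lemma 5.1.** *Let $M_1,\dots,M_{k+1}$ be signed measures of total mass 1 on $B(0,R)$, with $M_j$ determined by $u_1,\dots,u_j$. Let $Q$ be a random distribution on $B(0,R)$, let $V$ be a constant, and let $\alpha\le\frac12$ satisfy $\alpha n\to\infty$. Suppose that:*

1. *$\mathbb E\langle M_{j+1}-M_j,\phi\rangle^2\le n^{-1-\Omega(1)}$, uniformly over $j\le k$ and level-$j$ tests $\phi$;*
2. *$M_j\succeq0$ for all $j$, and $M_{k+1}\succeq\alpha Q$;*
3. *with probability $1-o(1)$, $\mathrm{Var}(Q)\ge V$ and $M_k^+$ has mass $o(1/n)$ outside some ball of radius 1.*

*Then no private $k$-round protocol has ratio $w<\sqrt V$ and loss $o(\alpha n)$.*

Conditions 1 and 2 are preserved when a fixed, possibly randomized, map is applied to the points. So we may check them before embedding an instance in $B(0,R)$.

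The lemma rests on the following bound. Let $\Pi_t(\mu)$ be the law of the first $t$ rounds when the inputs are i.i.d. from $\mu$.

**Lemma 5.2.** *Let $P_1,\dots,P_{k+1}$ be distributions, with $P_j$ determined by $u_1,\dots,u_j$. Suppose that $\mathbb E\langle P_{j+1}-P_j,\phi\rangle^2\le\eta^2$ for all $j\le k$ and all level-$j$ tests. Then every $(\epsilon,\delta)$-DP protocol satisfies*
$$\mathbb E\,\mathrm{TV}\big(\Pi_k(P_{k+1}),\Pi_k(P_k)\big)\le9\cdot2^ke^{2\epsilon}\sqrt{n(\delta+k^2\eta^2)} .$$

*Proof of Lemma 5.1.* Let $P_j=M_j^+/\|M_j^+\|$, so that $\|P_j-M_j\|\le2\|M_j^-\|$. Then
$$|\langle P_{j+1}-P_j,\phi\rangle|\le|\langle M_{j+1}-M_j,\phi\rangle|+\min\{2,\ 2\|M_j^-\|+2\|M_{j+1}^-\|\},$$
and the last term has second moment $O(n^{-2})$. By Lemma 5.2, the transcripts under $P_k$ and $P_{k+1}$ are at expected distance $o(1)$.

Under $P_k$ we have $r_{opt}\le1$ with probability $1-o(1)$. The output radius is therefore at most $w$ with probability at least $2/3-o(1)$.

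By condition 2, $P_{k+1}$ is within expected distance $O(n^{-2})$ of a mixture $\alpha Q+(1-\alpha)Q'$. So, up to an event of probability $o(1)$, the input contains $\lfloor\alpha n/2\rfloor$ independent samples from $Q$. These are bounded, so by Chebyshev's inequality their empirical variance is at least $V-o(1)$. This remains true after deleting any $o(\alpha n)$ of them. Any ball containing the rest has squared radius at least $V-o(1)$. The output radius thus exceeds $w$ with probability at least $2/3-o(1)$, a contradiction. ∎

*Proof of Lemma 5.2.* Let $P_0$ be the point mass at the origin, and put
$$\Delta_t=\max_{s\ge t}\mathbb E\,\mathrm{TV}(\Pi_t(P_s),\Pi_t(P_t)),\qquad\Delta_0=0.$$
Fix $s\ge t\ge1$.

The likelihood of a transcript factors over the users. So for independent inputs, the messages of round $t$ are independent given the earlier transcript $\pi$. Moreover, the law $K_i(\mu,\pi)$ of user $i$'s message depends only on $\pi$ and on her own input distribution $\mu$. (Define it arbitrarily if her factor vanishes.) Put $e_i(\pi)=H^2(K_i(P_s,\pi),K_i(P_t,\pi))$. Replacing the first $t-1$ rounds of both executions by $\Pi_{t-1}(P_{t-1})$ gives
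$$\mathbb E\,\mathrm{TV}(\Pi_t(P_s),\Pi_t(P_t))\le2\Delta_{t-1}+\Big(\sum_i\mathbb E\,\mathbb E_{\pi\sim\Pi_{t-1}(P_{t-1})}e_i(\pi)\Big)^{1/2}.\tag{2}$$

Fix $i$. Let $\mathcal M_\mu$ be the law of the first $t$ rounds when user $i$ draws her input from $\mu$ and all others draw from $P_{t-1}$. Any two such laws are $(\epsilon,\delta)$-close, so
$$\mathbb E_{\mathcal M_{P_{t-1}}}e_i\le e^\epsilon\,\mathbb E_{\mathcal M_{P_s}}e_i+2\delta\le4e^\epsilon H^2(\mathcal M_{P_s},\mathcal M_{P_t})+2\delta.\tag{3}$$
For the second inequality, write the two laws as $pK$ and $p'K'$, a law for $\pi$ followed by a kernel. The kernels differ only in user $i$'s factor, so $\mathbb E_pe_i=H^2(pK,pK')$. Then $H(pK,pK')\le H(pK,p'K')+H(p',p)\le2H(pK,p'K')$.

Let $\mathcal M_x$ denote the case where $\mu$ is the point mass at $x$. Let $\lambda_x$ be the density of $\mathcal M_x$ relative to $\mathcal M_0$, clipped to $[e^{-\epsilon},e^\epsilon]$. Privacy gives $\|\mathcal M_x-\lambda_x\mathcal M_0\|\le2\delta$. Averaging over $x\sim\mu$ gives $H(\mathcal M_\mu,\lambda_\mu\mathcal M_0)\le\sqrt{2\delta}$, where $\lambda_\mu=\int\lambda_x\,d\mu(x)$. Hence
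$$H^2(\mathcal M_{P_s},\mathcal M_{P_t})\le16\delta+\frac{e^\epsilon}2\,\mathbb E_{y\sim\mathcal M_0}\big(\lambda_{P_s}(y)-\lambda_{P_t}(y)\big)^2 .$$
The laws $\mathcal M_x$ depend only on $u_1,\dots,u_{t-1}$. So for $y\sim\mathcal M_0$, the function $x\mapsto e^{-\epsilon}\lambda_x(y)$ is a level-$j$ test for every $j\ge t$. Telescoping $P_s-P_t$ bounds the expectation of the last term by $e^{3\epsilon}k^2\eta^2/2$.

The expectation of (3) is therefore at most $66e^{4\epsilon}(\delta+k^2\eta^2)$. Substitute this into (2) and induct on $t$. ∎

### 5.2 Hiding One Cluster Behind Another

**Lemma 5.3.** *Fix $s,\sigma,D>0$, $\zeta\in(0,\pi]$ and $b\in(0,1]$. There is $c\in(0,b]$ such that the following holds for large $n$ and $d\le D\ln n$. Let $u,v\sim\mathcal N(0,I_d/d)$ be independent, and write*
$$a(\vartheta)=s(u\cos\vartheta+v\sin\vartheta),\qquad\mathcal G(a)=\mathcal N(a,\sigma^2I_d/d).$$
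*Then there is a signed measure $C$ of total mass 1, determined by $u$ and $v$, such that $\pm C\preceq n^b\,\mathcal G(su)$ and*
$$\mathbb E\langle\mathcal G(a(\zeta))-C,\phi\rangle^2\le n^{-4c}\quad\text{for every fixed }\phi\text{ with }|\phi|\le1.$$

*Proof.* We extrapolate to the angle $\zeta$ from angles very close to 0.

Let $F(\vartheta)=\langle\mathcal G(a(\vartheta)),\phi\rangle$ and $\varrho=s^2/(s^2+\sigma^2)<1$. Conditionally independent samples from $\mathcal G(a(\vartheta))$ and $\mathcal G(a(\vartheta'))$ are jointly Gaussian with correlation $\varrho\cos(\vartheta-\vartheta')$. Thus
$$\mathbb E[F(\vartheta)F(\vartheta')]=\sum_qW_q\varrho^q\cos^q(\vartheta-\vartheta').$$
The function $\cos^q\vartheta$ is a convex combination of the $e^{\mathrm il\vartheta}$ with $|l|\le q$. So every finitely supported real measure $\tau$ satisfies
$$\mathbb E\Big(\int F\,d\tau\Big)^2\le\sup_{l\in\mathbb Z}\ \varrho^{|l|}\Big|\int e^{\mathrm il\vartheta}d\tau(\vartheta)\Big|^2.\tag{4}$$

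Let $\psi(z)=\kappa\operatorname{artanh}z$ with $\kappa=\frac2\pi\ln\frac1\varrho$. On the unit disc $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, so $G_l(z)=\varrho^{|l|/2}e^{\mathrm il\psi(z)}$ is analytic there and bounded by 1. Put $z_*=\tanh(\zeta/\kappa)\in(0,1)$. For a small constant $h<\min\{z_*,\frac12\}$, let
$$p=\Big\lfloor\frac{b\ln n}{2\ln(2e/h)}\Big\rfloor,\qquad z_i=\frac{ih}p\quad(0\le i\le p).$$
Let $\ell_i$ be the Lagrange weights for extrapolating from these nodes to $z_*$. Then $\sum_i\ell_i=1$ and
$$\sum_i|\ell_i|\le\sum_i\frac{(p/h)^p}{i!\,(p-i)!}\le(2e/h)^p\le n^{b/2}.$$
Define $C=\sum_i\ell_i\,\mathcal G(a(\psi(z_i)))$.

Hermite's remainder formula, on circles whose radius tends to 1, gives
$$\Big|G_l(z_*)-\sum_i\ell_iG_l(z_i)\Big|=\Big|\frac1{2\pi\mathrm i}\oint\frac{G_l(z)}{z-z_*}\prod_i\frac{z_*-z_i}{z-z_i}\,dz\Big|\le\frac{z_*^{p+1}}{1-z_*}=n^{-\Omega(1)}.$$
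Here we used $(z_*-z_i)/(1-z_i)\le z_*$. Together with (4), this proves the second assertion for some $c\in(0,b]$.

For the first assertion, fix $i$ and let $a'=a(\psi(z_i))$. Under $\mathcal G(a')$, the log-likelihood ratio of $\mathcal G(a')$ to $\mathcal G(su)$ has law $\mathcal N(m^2/2,m^2)$, where $m=\sqrt d\,\|a'-su\|/\sigma$. Since $\psi(z_i)\le2\kappa h$, with probability at least $1-n^{-4}$,
$$m\le\frac{2\kappa hs}\sigma\big(\sqrt D+\sqrt8\big)\sqrt{\ln n}.$$
Choose $h$ so small that this implies $m^2/2+m\sqrt{8\ln n}\le\frac b2\ln n$. Then $\mathbb E\|(\mathcal G(a')-n^{b/2}\mathcal G(su))^+\|\le2n^{-4}$. Multiply by $|\ell_i|$ and sum over $i$. ∎

### 5.3 The Exact Threshold: Proof of Theorem 1.1(b)

A *chain of length $k$* is given by $s_1>0$ and angles $\zeta_1,\dots,\zeta_{k-1}\in(0,\pi/2)$. Put $\zeta_k=\pi$ and $s_{j+1}=s_j\sin\zeta_j$. For vectors $u_1,\dots,u_{k+1}$, let $\theta_0=0$ and
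$$a_j=\theta_{j-1}+s_ju_j,\qquad\theta_j=\theta_{j-1}+s_j\cos\zeta_j\,u_j .$$
Thus
$$a_{j+1}=\theta_{j-1}+s_j(u_j\cos\zeta_j+u_{j+1}\sin\zeta_j).\tag{5}$$
If the $u_j$ are orthonormal, then $\|a_l-\theta_{j-1}\|=s_j$ for all $l\ge j$, and $\|a_k-a_{k+1}\|=2s_k$.

**Claim 5.4.** *For every $w<w_k$ there is a chain with $s_k>w$ such that, for orthonormal $u_j$, the points $a_1,\dots,a_k$ lie in a ball of radius less than 1. If $w<w_{k+1}$, we may also take $s_1\le2$.*

*Proof.* For $k=1$ take any $s_1>w$. For $k\ge2$, use $\varphi$ and $h_j$ from Section 3, so that $h_1=1$ and $h_k=0$. Write $S_j=\sin(j\varphi)$ and $C=\cos\varphi$. Then $1\pm h_j=S_{j\pm1}/(CS_j)$.

Set $s_2^2=2/C^2$, and $\cos\zeta_j=h_j$ for $2\le j<k$. By induction $s_j^2=C^{1-2j}S_j/S_{j-1}$ for $2\le j\le k$, and in particular $s_k=C^{-k}=w_k$. Define
$$o=\theta_1+\sum_{j=2}^kz_ju_j,\qquad z_j=\sqrt{h_{j-1}-h_j}=\frac{S_1}{\sqrt{CS_jS_{j-1}}}.$$
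Then $\|o-\theta_1\|=1$ and $s_jz_j=C^{-j}S_1/S_{j-1}$. It follows that $s_{j+1}z_{j+1}=(1-h_j)s_jz_j$, which says that $a_{j+1}-a_j$ is orthogonal to $o-\theta_1$ for $2\le j<k$. Hence, for $2\le j\le k$,
$$\langle a_j-\theta_1,\,o-\theta_1\rangle=s_2z_2=s_2^2/2,\qquad\text{so}\qquad\|a_j-o\|=1 .$$
Finally, let $s_1=s_2/\sin\zeta_1$. Then $\|a_1-\theta_1\|=s_2\tan(\zeta_1/2)$, which tends to 0 with $\zeta_1$. Take $\zeta_1$ small and shrink the chain slightly.

For the last statement, take the chain of length $k+1$, delete $a_1$, and move the origin to $\theta_1$. The new first length is $s_2\le2$. ∎

Fix such a chain, and choose $\sigma>0$ so that its enclosing radius is less than $1-3\sigma$. Let $d=\lceil8\ln n\rceil$, draw the secrets $u_j\sim\mathcal N(0,I_d/d)$, and put $\mathcal G_j=\mathcal G(a_j)$.

Set $c_1=\frac12$. For $j=1,\dots,k$, apply Lemma 5.3 to $(u_j,u_{j+1})$ with $s=s_j$, $\zeta=\zeta_j$ and $b=c_j/3$. Call the resulting exponent $c_{j+1}$, and let $C_j$ be the resulting measure translated by $\theta_{j-1}$. Define
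$$\alpha_j=n^{-1/2+c_j},\qquad M_1=\mathcal G_1,\qquad M_{j+1}=M_j+\alpha_{j+1}(\mathcal G_{j+1}-C_j).$$
We check the conditions of Lemma 5.1.

*Condition 1.* Conditioning on $u_1,\dots,u_{j-1}$ and on the test's randomness fixes both the test and $\theta_{j-1}$. By (5), the second moment is at most $\alpha_{j+1}^2n^{-4c_{j+1}}=n^{-1-2c_{j+1}}$.

*Condition 2.* For large $n$ we have $\alpha_{j+1}n^{c_j/3}\le\alpha_j/2$, so
$$\tfrac12\sum_{i\le j}\alpha_i\mathcal G_i\ \preceq\ M_j\ \preceq\ \tfrac32\sum_{i\le j}\alpha_i\mathcal G_i .$$
The condition holds with $\alpha=\alpha_{k+1}$ and $Q=\frac12(\mathcal G_k+\mathcal G_{k+1})$.

*Condition 3.* The Gram matrix of the secrets converges to the identity in probability, and $\mathcal G_i$ has mass at most $n^{-4}$ outside $B(a_i,2\sigma)$. So, with probability $1-o(1)$, $M_k^+$ has mass $o(1/n)$ outside a unit ball. Project all points onto $B(0,R)$ with $R=s_1+1$. This moves each cluster mean by $o(1)$, so $\mathrm{Var}(Q)\ge s_k^2-o(1)$.

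Since $s_k>w$, Lemma 5.1 proves the theorem with $c=c_{k+1}/2$. ∎

### 5.4 An Exponent Independent of $k$: Proof of Theorem 1.2(b)

Above, the exponents $c_j$ shrink because each cluster hides behind the previous one. We now hide all clusters behind one common distribution.

Fix a small $t\in(0,\frac1{12})$ and let $d=\lceil40t^{-2}\ln n\rceil$. Draw $u_j\sim\mathcal N(0,I_d/d)$. Put $\mathcal G_j=\mathcal N(u_j,I_d/d)$ for $1\le j\le k$, and $\mathcal G_0=\mathcal G_{k+1}=\mathcal N(0,2I_d/d)$. On pairs $(y,y')\in\mathbb R^{2d}$ define
$$L_0=\mathcal G_0\times\mathcal G_0,\qquad L_j=\mathcal G_j\times\mathcal G_{j-1}\quad(1\le j\le k+1).$$

For $2\le j\le k+1$, apply Lemma 5.3 in dimension $2d$ with $s=\sigma=\sqrt2$, $\zeta=\pi/2$, $b=\frac18$ and $sv=(u_j,u_{j-1})$. Average the result over the lemma's vector $u$, and also over $u_{k+1}$ when $j=k+1$. The average of $\mathcal G(su)$ is $L_0$. By Jensen's inequality we obtain measures $C_j$ of mass 1 with
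$$\pm C_j\preceq n^{1/8}L_0,\qquad\mathbb E\langle L_j-C_j,\phi\rangle^2\le n^{-4c}$$
for all level-$(j-1)$ tests. The exponent $c\le\frac18$ depends only on $t$. Put
$$\alpha=n^{-1/2+c},\qquad M_1=\tfrac12(L_0+L_1),\qquad M_j=M_{j-1}+\alpha(L_j-C_j).$$
Since $k\alpha n^{1/8}\to0$, conditions 1 and 2 hold with $Q=\frac1{k+1}\sum_{j=1}^{k+1}L_j$. Also $M_k\preceq\sum_{j=0}^kL_j$.

**The embedding.** Let $m$ be the least integer with $(6t)^m\le1/(32k^2)$. Put $\Lambda=100^m$ and $g=1/(16k^2\Lambda^2)$. Let $\hat y$ be the projection of $y/2$ onto the unit ball, and define
$$\Phi(y)=\frac{(\hat y^{\otimes l})_{l=0}^{2m}}{\sqrt{2m+1}},\qquad\Psi(u)=\sqrt{2m+1}\,\big(b_l(2u)^{\otimes l}\big)_{l=0}^{2m},$$
where the $b_l$ are the coefficients of $A_m$. Then $\|\Phi(y)\|\le1$. If $\|y\|\le2$, then $\langle\Phi(y),\Psi(u)\rangle=A_m(\langle y,u\rangle)$. If $\|u\|\le\frac32$, then $\|\Psi(u)\|\le\Lambda$.

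Map $(y,y')$ to $x=(\Phi(y)-\Phi(y'),z)$, where the last coordinate $z$ has a random sign and makes $\|x\|^2=4$. For the component $L_1$ only, make $\|x\|^2=4+g$ instead. This exception affects neither condition 1 nor condition 2.

**Condition 3.** Under $Q$, the vectors $y$ and $y'$ have the same law. So $\mathbb E_Qx=0$, and
$$\mathrm{Var}(Q)=4+\frac g{k+1}\ge4+\frac g{2k}.$$

For $M_k$, take the center $o=(g\sum_{i\le k}\Psi(u_i),0)$. The secrets are asymptotically orthonormal and $b_0=0$, so $\|o\|^2\le2k\Lambda^2g^2=g/(8k)$ with probability $1-o(1)$. Fix such secrets. By Gaussian concentration, a point $y\sim\mathcal G_j$ satisfies the following with probability $1-O(n^{-2})$:
$$\|y\|\le2,\qquad|\langle y,u_i\rangle-\mathbb 1[i=j]|\le t\quad\text{for all }1\le i\le k .$$
On these events, (1) shows that $\langle x,o\rangle$ is within $2kg(6t)^m\le g/(16k)$ of $g$ under $L_1$, and within the same distance of $0$ under $L_0,L_2,\dots,L_k$. In every case $\|x-o\|^2\le4+g/(4k)$.

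Rescale so that this radius is 1. All points then lie in $B(0,2)$, and $\sqrt V>1+g/(40k)$. Since $m\le1+\ln(32k^2)/\ln(1/6t)$, a small enough $t=t(\xi)$ gives $\Lambda^2=O(k^\xi)$. So $g/k=\Omega(k^{-3-\xi})$, and Lemma 5.1 rules out loss $n^{1/2+c/2}$. ∎

### 5.5 Any Polynomial Saving: Proof of Theorem 1.3

Set
$$a=\frac\beta{100k},\qquad t_0=a\sqrt{\ln n},\qquad m=\lceil36a\ln n\rceil,\qquad d=\lceil32\ln n\rceil,\qquad K=2\cdot9^m=O(n^{80a}).$$
Let $G(t)=2\operatorname{Re}A_m(e^{\mathrm it/12t_0})$. By (1), $G\ge1$ on $[-t_0,t_0]$. Moreover, $G$ is a combination of functions $\cos(\omega t)$ with $\omega\ge3\sqrt{\ln n}$, and the absolute values of its coefficients sum to at most $K$.

Let $y\sim\mathcal N(0,I_d)$ and let $u$ be a uniform unit vector. Consider the operator $J:\phi\mapsto\mathbb E_y[\phi(y)e^{\mathrm i\omega\langle y,u\rangle}]$ from $L_2(y)$ to $L_2(u)$. The kernel of $JJ^*$ is $e^{-\omega^2\|u-u'\|^2/2}$, and $\Pr_{u'}[\|u-u'\|\le1]\le e^{-d/8}$. Schur's test gives $\|J\|^2\le2n^{-4}$. So for $|\phi|\le1$,
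$$\Big(\mathbb E_u\big(\mathbb E_y[\phi(y)G(\langle y,u\rangle)]\big)^2\Big)^{1/2}\le2Kn^{-2}.\tag{6}$$

Take uniform unit vectors as secrets. Let $I_j=\mathbb 1[|\langle y,u_j\rangle|\ge t_0]$ for $j\le k$, and let $I_{k+1}=1$. Define
$$p_1=I_1,\qquad p_{j+1}=p_j+(3K)^{-j}\,G(\langle y,u_j\rangle)\,I_{j+1}.$$
Given $y$, let $i$ be the first index with $I_i=1$. For $j<i$ we have $p_j=0$. For $j\ge i$, the first nonzero term of $p_j$ is at least $(3K)^{1-i}$, and the later terms total at most $\frac12(3K)^{1-i}$ in absolute value. Therefore
$$\tfrac12I_1\le p_j\le\tfrac32,\qquad p_{k+1}\ge\tfrac12(3K)^{-k}.$$

Let $M_j$ have density $p_j/Z_j$ relative to $\mathcal N(0,I_d)$, where $Z_j=\mathbb E_yp_j\ge n^{-a^2}$ for large $n$. Then
$$|\langle M_{j+1}-M_j,\phi\rangle|\le\frac{|\mathbb E_y[(p_{j+1}-p_j)\phi]|+|\mathbb E_y[p_{j+1}-p_j]|}{Z_{j+1}}.$$
Condition on all secrets except $u_j$, and apply (6) to $I_{j+1}\phi$ and to $I_{j+1}$. This gives condition 1. Condition 2 holds with $Q=\mathcal N(0,I_d)$ and $\alpha=\frac13(3K)^{-k}=\Omega(n^{-0.8\beta})$.

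Embed $y$ as the unit vector $x=yy^\top/\|y\|^2\in\mathbb R^{d^2}$. Then $\mathrm{Var}(Q)=1-1/d$. Let $W=\sum_{j\le k}u_ju_j^\top$, which has $\|W\|^2\le2k$ with probability $1-o(1)$. Under $M_k$, some $I_j$ with $j\le k$ equals 1, and $\|y\|^2\le4d$ except on mass $o(1/n)$. Outside that exception, $\langle x,W\rangle\ge\mu:=a^2/130$, and so
$$\Big\|x-\frac\mu{2k}W\Big\|^2\le1-\frac{\mu^2}{2k}.$$
After rescaling, all points lie in $B(0,2)$ and condition 3 holds with $V=1+\mu^2/(2k)=1+\Omega(\beta^4/k^5)$. Since $n^{1-\beta}=o(\alpha n)$, Lemma 5.1 completes the proof. ∎

## 6 Discussion and Open Problems

At loss $n^{1/2+o(1)}$, Theorem 1.1 settles the trade-off between rounds and ratio, apart from the boundary value $w=w_k$. At loss $n^{1/2+c}$, the exponent of $1/\gamma$ in the number of rounds lies between $1/5$ and $1/3$, and tends to $1/3$ as $c\to0$. We do not know its value for a fixed $c$, or whether Theorem 1.2(a) can be achieved in polynomial time.

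Our lower bounds fix $k$ and let $n$ grow, and we have not optimized the small exponent $c$ in Theorem 1.1(b). They do not cover protocols whose number of rounds grows with $n$, or protocols that may miss a constant fraction of the points.
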